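# From Rollouts to Backward Sweeps: Harm Minimization under Concave Diffusion in Time Almost Linear in the Network and Quasi-Polynomial in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract—** Harm Minimization asks for $k$ seeds that most reduce a vulnerability-weighted awareness shortfall after $T$ rounds of nonlinear diffusion. Existing guarantees require a simulation for every candidate, and hence quadratic time. We remove this cost for nonnegative weights and concave responses, a class that contains the RASH model without its threshold gate. The result holds for every monotone deep submodular function with Lipschitz gates. For a circuit of size $N$ and depth $D$, with numerical range at most $2^B$ and $B\ge\log_2N$, a randomized algorithm attains the ratio $1-1/e-\varepsilon$ in $N\exp(O(L^3\log^4(L/\varepsilon)))$ operations, where $L=\ln(8DB/\varepsilon)$. For fixed $\varepsilon$ and any budget, this is $N^{1+o(1)}$ whenever $D,B\le\exp((\log N)^c)$ with $c<1/3$. Under the Orthogonal Vectors Hypothesis, restoring the smoothed gate, or letting hostile edges subtract, forces nearly quadratic time even for one seed.

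**Index Terms—** Information Diffusion, Harm Minimization, Influence Maximization, Deep Submodular Functions

## I. Introduction

A protective campaign must decide whom to inform first. Zahoor, Bashir, and Gillani [1] model this decision with RASH, in which awareness is continuous and can fade, and with Harm Minimization (HM), which penalizes each person's remaining shortfall. Their greedy algorithm costs $O(k|V|T|E|)$. On large networks they search only a pool ranked by degree, and they note that the pool can miss vulnerable people with few connections.

Influence Maximization once faced the same obstacle. Reverse sampling [2] overcame it by scoring all candidates through searches run backward from the population. That method needs the spread to be an average of reachability counts. Continuous nonlinear dynamics generally have no such representation. Gradients also run backward, but they measure infinitesimal changes, whereas one seed can saturate an entire region.

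We construct a backward computation for finite changes. The main difficulty is depth. Estimating a nonlinear function of a sum takes several samples of its terms, and repeating this in every round costs a factor exponential in the horizon. We replace the dynamics by polylogarithmically many linear recursions, each with coefficients determined by the previous one. We then sample these recursions for all candidates together, pruning the parts hidden behind saturated nodes.

The contributions are as follows.

- We estimate all single-input responses of a circuit of capped nonnegative sums in one backward sweep. The overhead is quasi-polynomial in the depth, the inverse accuracy, and the logarithm of the size and weights (Theorem 1).
- We show that subtractive hostile edges, or the smoothed gate of RASH, each rule out truly subquadratic approximation under the Orthogonal Vectors Hypothesis (Theorem 2).
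- We obtain the ratio $1-1/e-\varepsilon$ for concave circuits, and hence for harm reduction under concave diffusion, in the time stated in the abstract (Theorem 3 and Corollary 1).

## II. Related Work

### A. Scalable Influence Maximization

Kempe, Kleinberg, and Tardos [3] established the greedy guarantee for stochastic cascades. The constant $1-1/e$ is optimal already for coverage [4]. Borgs et al. [2] introduced reverse sampling, and recent work removes its dependence on the budget [5], [6]. Spaeh et al. [7] obtain nearly linear time for observed cascades, combining Cohen's reachability sketches [8] with a greedy algorithm of low adaptivity. We borrow that division of labor. Požar [9] scores all candidates in deterministic propagation models by differentiation and observes that the scores need not equal marginal gains.

### B. Deep Submodular Functions

Nested concave functions of nonnegative sums are the deep submodular functions studied by Bilmes and Bai [10]. Gradient ascent maximizes them with a ratio that depends on the instance [11], and fast rounding methods exist for one concave layer [12]. To our knowledge, the fastest published route to $1-1/e-\varepsilon$ for the whole class is a generic method such as stochastic greedy [13]. It evaluates the circuit $O(\log(1/\varepsilon))$ times per candidate, which is quadratic in the worst case.

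### C. Optimal Stopping

A capped sum is a Bellman equation for a stopping problem. Goldberg and Chen [14] approximate such problems additively with a nesting depth independent of the horizon, and their work motivated our search for shallow nesting. We also use the classical identification of policy iteration with Newton's method [15], and the idea of smoothing a stopping rule by a temperature, as in [16]. These works treat one payoff at a time. Here the samples must serve all candidates, and the weights may amplify as well as average.

## III. Preliminaries

| Symbol | Description |
|---|---|
| $C,\ k,\ T$ | Candidate set, budget, horizon |
| $N,\ D,\ B$ | Circuit size, depth, logarithmic range |
| $y_g,\ x_g$ | Input and output of gate $g$ |
| $\tau,\ \zeta$ | Temperature and random cap |
| $z=(j,\mu)$ | Pulse of dose $\mu$ at node $j$ |

*Diffusion and harm.* Seeds $A\subseteq C\subseteq V$ start at $1$ and all other nodes start at $0$. Awareness follows
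$$x_i^A(t+1)=(1-\alpha_i)x_i^A(t)+\alpha_iF_i\Big(\sum_ja_{ji}x_j^A(t)\Big),$$
where $\alpha_i\in(0,1]$. Given $w_i\ge0$, $b_i\in(0,1]$, and $p\ge1$, the harm is $H_p(A)=\sum_iw_i(b_i-x_i^A(T))_+^p$. As in [1], approximation ratios refer to the reduction $R_p(A)=H_p(\emptyset)-H_p(A)$ over $|A|\le k$.

The diffusion is *concave* if all $a_{ji}\ge0$ and each $F_i$ is concave and nondecreasing on $[0,\infty)$, with $F_i(0)=0$. RASH without its gate has $F_i=\tanh$. Its smoothed gate gives $F_i(y)=\phi(\kappa_i(\tanh y-\theta_i))\tanh y$, where $\phi$ is the logistic function.

RASH weights supportive and hostile inputs by $1-\lambda_i$ and $\lambda_i$. The equation printed in [1] adds the two terms, so all effective weights are nonnegative. We call hostile edges *subtractive* if the second term is subtracted.

**Definition 1 (Concave Circuit).** A concave circuit is a directed acyclic graph with one input for each $v\in C$ and an output $o$. Each gate computes
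$$y_g=\sum_ja_{jg}x_j,\qquad x_g=\varphi_g(y_g),$$
where $a_{jg}\ge0$ and $\varphi_g$ is concave, nondecreasing, and Lipschitz, with $\varphi_g(0)=0$. Let $f(A)$ be the output on the indicator vector of $A$. The size $N$ counts nodes and edges, and $D$ is the depth. We assume $f(C)>0$, and choose $B$ so that $N$, the weights, the Lipschitz constants, and $1/f(C)$ are at most $2^B$.

The function $f$ is monotone and submodular, since nonnegative sums and nondecreasing concave maps preserve this pair of properties [10].

**Definition 2 (Capped Circuit and Pulse).** A capped circuit has layers $0,\dots,D$, with the inputs in layer $0$ and only $o$ in layer $D$. Edges join consecutive layers, and every gate computes $\min(1,y_g)$. Here we require only that $N$ and the weights be at most $2^B$. A *pulse* $z=(j,\mu)$ on layer $\ell<D$ sets $x_j=\mu\in(0,1]$, sets the rest of layer $\ell$ to zero, and evaluates the higher layers.

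*Conventions.* Real arithmetic, exponentials, logarithms, gate evaluations, and draws of uniform or Poisson variables have unit cost. We write $a\approx_d b$ for $e^{-d}b\le a\le e^db$.

If $X$ is the sum of the points of a finite Poisson process on $[0,b]$, and $\eta\in(0,1]$, then
$$\Pr\big(|X-\mathbb EX|>\eta\,\mathbb EX+bq/\eta\big)\le2e^{-q}.\tag{1}$$
This is Markov's inequality for $e^{\pm\eta X/b}$, using $e^v\le1+v+v^2$ for $|v|\le1$.

## IV. Proposed Work

In Sections A–C, fix a capped circuit and $\varepsilon\in(0,1/2]$. Put
$$K=(C_0D/\varepsilon)^3,\qquad \sigma=K^{-1/2},$$
where $C_0$ is a sufficiently large absolute constant.

### A. From Saturation to Linear Recursions

*Random caps.* Let $\xi$ be a standard exponential variable conditioned to lie in $[1/K,K]$. At temperature $\tau\in[0,1]$, put $\zeta=\xi^\tau$ and $F_\tau(y)=\mathbb E\min(y,\zeta)$. For a given pulse, let $x^\tau,y^\tau$ be the values when every gate uses $F_\tau$. Temperature zero is the original circuit. Let $x^{[0]},y^{[0]}$ be the values when every gate uses $1-e^{-y}$.

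**Lemma 1 (Comparison).**

(a) These circuits are monotone in the values on any layer. Multiplying the dose by $c\ge1$ multiplies each value by at most $c$.

(b) $y^\tau\approx_{|\tau-\tau'|\ln K}y^{\tau'}$.

(c) $y^{[0]}\approx_{5D/K}y^1$.

Parts (b) and (c) also hold for $x$.

*Proof.* Each gate function is nondecreasing and satisfies $F(cy)\le cF(y)$, which gives (a).

For (b), put $c=K^{|\tau-\tau'|}$. If $y\le cy'$, then $\min(y,\xi^\tau)\le c\min(y',\xi^{\tau'})$. Induct over the layers and use symmetry.

For (c), an unconditioned exponential cap gives exactly $1-e^{-y}$. The conditioning event has probability at least $1-2/K$. Its complement contributes at most $(2/K)\min(1,y)\le(4/K)(1-e^{-y})$ to the expectation. Thus $F_1(y)\approx_{5/K}1-e^{-y}$, and these errors add over the layers. ∎

*Linearization.* Given a guess $\hat y_g$ at each gate, a *Newton step* at temperature $\tau$ computes
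$$y'_g=\sum_ja_{jg}x'_j,\qquad x'_g=\mathbb E\big[\zeta\,\mathbf 1\{\zeta\le\hat y_g\}+y'_g\,\mathbf 1\{\zeta>\hat y_g\}\big].\tag{2}$$
The guess decides whether the gate *stops* at its cap or *passes* its input.

**Lemma 2 (Quadratic Convergence).** If $\tau>0$, $d\le1/100$, and $\hat y\approx_{d\tau}y^\tau$ at every gate, then
$$x^\tau\le x'\le e^{10d^2\tau+D/K}x^\tau,$$
and likewise for $y'$.

*Proof.* The lower bound follows by induction from $x'_g\ge F_\tau(y'_g)$.

For the upper bound, fix a gate. Write $y=y^\tau_g$, $b=\hat y^{1/\tau}$, $m=\mathbb E[\zeta\mathbf 1\{\zeta\le\hat y\}]$, and $\pi=\Pr(\zeta>\hat y)$. The guess makes the wrong choice only when $\zeta$ lies between $y$ and $\hat y$. Hence
$$\Delta:=m+\pi y-F_\tau(y)\le|y-\hat y|\,\Pr(be^{-d}\le\xi\le be^d).$$

If $b\ge2/K$, the density of $\xi$ is nonincreasing on $[b/2,\infty)$. The last probability is then at most $4.1d\Pr(b/2\le\xi\le b)$. Since $|y-\hat y|\le1.01d\tau\hat y$ and $m\ge(\hat y/2)\Pr(b/2\le\xi\le b)$, we get $\Delta\le9d^2\tau m$.

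If $b<2/K$, that probability is at most $1/K$, while $|y-\hat y|\le y/2\le F_\tau(y)$. In both cases,
$$(1-9d^2\tau)m+\pi y\le(1+1/K)F_\tau(y).$$
Consequently, $y'\le cy$ with $c\ge(1-9d^2\tau)^{-1}$ implies $x'\le c(1+1/K)F_\tau(y)$. Induction over the layers finishes the proof. ∎

The error $10d^2\tau$ is paid once, however many layers there are.

*Cooling schedule.* Start from stage $0$, with values $y^{[0]}$ and temperature $\tau_0=1$. A *batch* divides the temperature by $1+1/(200\ln K)$ and performs $\lceil\log_2\ln K\rceil$ Newton steps. Each step is a new stage $r$, with temperature $\tau_r$, guess $y^{[r-1]}$, and values $x^{[r]},y^{[r]}$. Stop after the first batch with temperature at most $\varepsilon/(4\ln K)$. The last stage has index
$$Q=O\big(\ln K\cdot\ln\ln K\cdot\ln(\varepsilon^{-1}\ln K)\big).$$

We claim that each batch ends within $\approx_{5D/K}$ of its own temperature's values, as stage $0$ does. If the previous batch did, Lemma 1(b) shows that the next starts with $d\le1/200+5D/(K\tau)\le1/100$. Each step replaces $d$ by at most $\max\{20d^2,2D/(K\tau)\}$, so the batch ends with $d\tau\le2D/K$.

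Let $r^*$ be the last stage before the batch containing $r$. Set $\tau_{Q+1}=\tau_Q$ and $(Q+1)^*=Q$. We have shown
$$y^{[r-1]},\ y^{[r]},\ y^{\tau_{r^*}}\ \approx_{\tau_r/100}\ y^{\tau_r}\qquad(1\le r\le Q),\tag{3}$$
$$y^{[r^*]}\approx_{5D/K}y^{\tau_{r^*}}\qquad(1\le r\le Q+1).\tag{4}$$
The values of $y_g$ at any two stages or temperatures differ by a factor at most $2K$. The same holds for $x_g$, which is always at most $4$. Our choice of $K$ also ensures $(4D+2)\sigma\le\tau_Q/10$.

### B. The Backward Sweep

The sweep samples all stages together. Its dose grid is $\{e^{-i\sigma}:0\le i<J\}$, where $J$ is least such that the smallest dose is at most $2^{-2BD}/K$. Its other parameters are
$$\delta_r=K^{-8(Q+1-r)},\quad \nu=\delta_0^2,\quad W=\delta_0^{-4},\quad q=\delta_0^{-1}\ln(NJ),\quad s=\lceil q\delta_0^{-8}\rceil.$$

*Particles.* The algorithm grows a tree downward from the output. A particle $u$ has a gate $g(u)$, a type $r(u)\in\{1,\dots,Q+1\}$, a weight $\omega_u\ge1$, and a cap $\zeta_u$. Its *chain* consists of itself and its ancestors.

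Children of the same type continue recursion (2), and children of lower types estimate the guess. Accordingly, put $\Omega_u^r=\omega_u$ for $r=r(u)$ and $\Omega_u^r=s$ for $r<r(u)$.

For stage $0$, each particle owns $s$ sparse vectors $Z_{u,1},\dots,Z_{u,s}$, initialized by $Z_{u,i}(g(u))=\nu$. For a node $j$ in a lower layer, write $\bar Z_{u,i}(j)=\sum_ga_{jg}Z_{u,i}(g)$. Finally, define the barriers
$$\beta_u(h)=\zeta_u\exp(\tau_{r(u)}/10+h\sigma).$$

*Scanning a node.* To scan $j$ in layer $\ell$, begin with no particle closed and take the doses $\mu$ in increasing order. At each dose, compute the following estimates from layer $\ell+1$ upward. For stage $0$,
$$\hat Y_u^0=\frac1{s\nu}\sum_{i=1}^s\big(1-e^{-\mu\bar Z_{u,i}(j)}\big).$$
For $1\le r\le\min(r(u),Q)$, put $\hat Y_u^r=a_{jg(u)}\mu$ if $u$ is in layer $\ell+1$. Otherwise put
$$\hat Y_u^r=\frac1{\Omega_u^r}\sum_{c\text{ a type-}r\text{ child of }u}\omega_c\hat X_c.$$
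Here $c$ *stops*, with $\hat X_c=\zeta_c$, if it was closed at an earlier dose or if $\zeta_c\le\hat Y_c^{r-1}$. Otherwise it *passes*, with $\hat X_c=\hat Y_c^r$.

After computing all the estimates, *close* every $u$ with $\hat Y_u^{r(u)^*}\ge\beta_u(4\ell)$. Closures last only for the current scan.

Call $u$ *open at $\mu$* if no member of its chain was closed at a smaller dose. Let $\mu(u,j)$ be the largest dose at which $u$ is open, and set
$$\omega(u,j)=\max\{1,\ 1/(W\mu(u,j))\}.$$

*Spawning at a node.* For each particle $u$ in layer $\ell+1$ and each $1\le r\le\min(r(u),Q)$, create
$$\mathrm{Poisson}\big(\Omega_u^ra_{jg(u)}/\omega(u,j)\big)$$
children at $j$. They have type $r$, weight $\omega(u,j)$, and fresh caps distributed as $\xi^{\tau_r}$. For every $u$ above layer $\ell$ and every $i$, set
$$Z_{u,i}(j)=\omega(u,j)\cdot\mathrm{Poisson}\big(\bar Z_{u,i}(j)/\omega(u,j)\big).$$
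All these draws are independent given the past.

**Algorithm 1 (Backward Sweep).**

1. Create the root at $o$, with type $Q+1$, weight $1$, and cap $2$.
2. For $\ell=D-1,\dots,0$, scan every node of layer $\ell$. Then, if $\ell>0$, spawn at every node of that layer.
3. For each input $v$, report $1$ if its scan closed the root. Otherwise report $\min(1,\hat Y^Q_{\rm root})$ at dose $1$.

### C. Properties of the Sweep

#### 1) Setup and Notation

The *load* of $u$ under a pulse $z$ is $Y_u(z)=y_{g(u)}^{\tau_{r(u)^*}}(z)$. For a pulse on layer $\ell$, a particle above that layer is *safe* if every $u'$ in its chain satisfies $Y_{u'}(z)<\beta_{u'}(4\ell+2)$. Safety is determined when the particle is created. By (3), a safe particle of type $r$ satisfies
$$y_{g(u)}^{\tau_r}(z)<e^{\tau_r/4}\zeta_u.\tag{5}$$
In particular, every version of $y_{g(u)}(z)$ is at most $4K^2$.

A scan of $j$ in layer $\ell$ is *correct* if the following hold whenever $u$ is open at $\mu$:

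- (i) $u$ is safe for $(j,\mu)$;
- (ii) $|\hat Y_u^r-y_{g(u)}^{[r]}(j,\mu)|\le\delta_r$ for all $r<r(u)$;
- (iii) if $u$ is closed at $\mu$, then $Y_u(j,\mu)\ge\beta_u(4\ell-1)$.

#### 2) Accuracy

The barriers fall as the sweep descends. This keeps later scans away from the regions that earlier scans have thinned.

**Lemma 3 (Small Contributions).** Suppose the scan of a node $j$ in layer $h$ is correct. Let $u$ lie above layer $h$ and be safe for a pulse $z$ on layer $\ell<h$. If $\omega(u,j)>1$, then $\omega(u,j)\,x_j^{[r]}(z)\le2K/W$ for every $r$.

*Proof.* Here $\mu:=\mu(u,j)=1/(W\omega(u,j))<1$, so some $u'$ in the chain of $u$ was closed at $\mu$. By (iii) and safety,
$$Y_{u'}(j,\mu)\ge\beta_{u'}(4h-1)>\beta_{u'}(4\ell+2)>Y_{u'}(z).$$
Monotonicity forces $x_j^\tau(z)<\mu$ at the temperature defining $Y_{u'}$. Hence $x_j^{[r]}(z)\le2K\mu$. ∎

**Lemma 4 (Accuracy).** If the sweep is stopped after $\Theta$ operations, the probability that it completes an incorrect scan is at most $4DNJ(Q+1)\Theta e^{-q}$.

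*Proof.* Fix a grid pulse $z$ on layer $\ell$, a safe particle $u$, and $r<r(u)$. Write $y=y^{[r]}_{g(u)}(z)$. We follow potentials from the layer of $u$ down to layer $\ell+1$. At each spawning step we condition on a past in which all scans are correct.

*Stage $0$.* Define
$$\Phi_h=\sum_{i=1}^s\Big(1-\exp\Big(-\sum_{g\text{ in layer }h}Z_{u,i}(g)\,y_g^{[0]}\Big)\Big).$$
It starts at $s(1-e^{-\nu y})$ and ends at $\Phi_{\ell+1}=s\nu\hat Y_u^0$. By the Poisson Laplace transform, its $i$th term has conditional mean
$$1-\exp\Big(-\sum_{j\text{ in layer }h}\bar Z_{u,i}(j)\,\frac{1-e^{-\omega(u,j)y_j^{[0]}}}{\omega(u,j)}\Big).$$
The fraction is always at most $x_j^{[0]}$, with equality when $\omega(u,j)=1$. When $\omega(u,j)>1$, Lemma 3 gives $y_j^{[0]}\le2x_j^{[0]}$, so the fraction is at least $(1-2K/W)x_j^{[0]}$.

The conditional mean of $\Phi_h$ therefore lies in $[(1-2K/W)\Phi_{h+1},\Phi_{h+1}]$. By Hoeffding's inequality, $\Phi_h$ is within $\sqrt{sq}$ of this mean except with probability $2e^{-2q}$. If that holds at every step, then
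$$|\hat Y_u^0-y|\le\nu y^2+\frac D\nu\Big(\frac{2K}W+\sqrt{q/s}\Big)\le\delta_0.\tag{6}$$

*Stages $r\ge1$.* Put $\delta=\delta_{r-1}$ and $\eta=K^5\delta$. The *family* of $u$ consists of its descendants reached through type-$r$ children only. For a member $c$, let $\hat y=y^{[r-1]}_{g(c)}(z)$. Say that $c$ *may stop* if $\zeta_c\le\hat y+\delta$, and *may pass* if $\zeta_c>\hat y-\delta$. It *must* do one of these if the other is not permitted.

Define
$$U_h^+=\sum_c\omega_c\Big(\zeta_c\mathbf 1\{c\text{ may stop}\}+y_{g(c)}^{[r]}\mathbf 1\{c\text{ may pass and lies in layer }h\}\Big).$$
The sum is over members in layers at least $h$ whose strict ancestors within the family may all pass. Define $U_h^-$ by replacing "may" with "must" throughout. Both potentials start at $sy$.

Consider a new member at node $j$, with $\hat y=y_j^{[r-1]}$. Let $V^\pm$ be its contribution per unit weight. Over the choice of its cap,
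$$V^\pm\le K^3x_j^{[r]},\qquad|\mathbb EV^\pm-x_j^{[r]}|\le\eta\,x_j^{[r]}.\tag{7}$$
There are three cases to check.

- If $\hat y<1/(2K)$, then $V^\pm=y_j^{[r]}=x_j^{[r]}$.
- If $\hat y>2K$, then $V^\pm=\zeta\in[1/K,K]$, whose mean is $x_j^{[r]}$.
- Otherwise (2) and (3) give $x_j^{[r]}\ge1/(4K)$ and $\zeta+y_j^{[r]}\le5K$. The density of $\zeta$ is at most $K/\tau_r\le K^2$, so the bias is at most $10K^3\delta$.

A member that may pass has load less than $e^{\tau_r/50}(1+K\delta)\zeta_c\le\beta_c(0)$. Thus every parent contributing a passing term is safe. Lemma 3 and (7) bound each of its children's contributions by $K^4$.

Moving down a layer replaces the passing terms by a Poisson sum whose mean is within a factor $1\pm\eta$ of their total. Apply (1). If its bound holds for both potentials at every step, then
$$|U_{\ell+1}^\pm/s-y|\le3D\eta\cdot4K^2+\frac{2DK^4q}{\eta s}\le K^8\delta=\delta_r.\tag{8}$$

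A union bound over layers, pulses, existing particles, and stages gives the probability in the statement. Assume that none of these deviations has occurred. We show that the next scan, of a node $j$ in layer $\ell$, is correct.

*Induction on the dose.* At the smallest dose all loads are at most $1/K$, so (i) holds. Suppose (i) holds at $\mu$ and the scan is correct at smaller doses.

We prove (ii) by induction on $r$, starting from (6). Let $u$ be open. Consider a family member $c$ all of whose strict family ancestors pass in the scan. If $c$ is open, its estimate for stage $r-1$ has error at most $\delta_{r-1}$, so its decision is permitted. Otherwise $c$ itself was closed earlier, while open. Then (iii), monotonicity, and (3) give
$$y^{[r-1]}_{g(c)}\ge e^{-\tau_r/50}\beta_c(-1)\ge\zeta_c,$$
so stopping is permitted. Expanding the definition of $\hat Y_u^r$ now gives $U_{\ell+1}^-\le s\hat Y_u^r\le U_{\ell+1}^+$, and (8) proves (ii).

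The closing barrier is at least $1/K$, and the estimate compared with it has error at most $K^{-8}$. By (4), an open particle that closes therefore has load at least $\beta_u(4\ell-1)$, which is (iii). One that does not close has load less than $\beta_u(4\ell+1)$. The next dose multiplies loads by at most $e^\sigma$, so (i) holds there. ∎

#### 3) Size

The next lemma concerns the sweep run without a time limit. An *object* is a particle or a nonzero entry $Z_{u,i}(g)$.

**Lemma 5 (Sparsity).** For each node $j$, the expected number of objects created at $j$, counted on the event that its scan is correct, is at most $J(sK)^{O(Q)}$.

*Proof.* We first show that
$$y\Pr(\zeta>e^{-\tau/4}y)\le(1+3/K)F_\tau(y).\tag{9}$$
Put $b=y^{1/\tau}$. The probability is zero unless $be^{-1/4}<K$, and it is at most $e^{-b/2}/(1-2/K)$. For such $b$,
$$\frac{F_\tau(y)}y=\int_0^1\Pr(\xi>bv^{1/\tau})\,dv\ge\int_0^1e^{-bv}dv-e^{-K}\ge(1-e^{-K/3})e^{-b/2}.$$
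This proves (9).

Fix a pulse $(j,\mu)$ on layer $\ell$. For $h>\ell$, define sums over the safe particles of layer $h$:
$$P_h^r=\sum_{r(u)=r}\omega_uy_{g(u)}^{\tau_r},\qquad M_h^r=\sum_{r(u)\ge r}\Omega_u^ry_{g(u)}^{\tau_r}.$$
Spawning preserves expected weight, whatever the scans decide. Thus (5), (9), and Lemma 1(b) give, for $r\le Q$,
$$\mathbb EP_h^r\le(1+3/K)\,\mathbb EM_{h+1}^r,\qquad M_h^r\le P_h^r+sK\sum_{r'>r}P_h^{r'}.$$
Put $\Sigma_r=\sum_h\sum_{r'\ge r}\mathbb EP_h^{r'}$. Since $(1+3/K)^D\le2$, we obtain $\Sigma_r\le(1+2DsK)\Sigma_{r+1}$. The root gives $\Sigma_{Q+1}\le3$, so $\Sigma_1\le(sK)^{O(Q)}$.

In a correct scan, $u$ is safe for $(j,\mu(u,j))$, and $1/\omega(u,j)\le W\mu(u,j)$. The conditional expected number of new particles is therefore at most $W\sum_\mu\sum_rM_{\ell+1}^r(j,\mu)$. Each brings $s$ initial entries.

An entry of an older vector is nonzero with conditional probability at most $W(1-e^{-\mu(u,j)\bar Z_{u,i}(j)})$. These probabilities total at most $W\sum_\mu\sum_{u\text{ safe}}\Phi_{\ell+1}$, where $\Phi$ is the potential of $u$ for $(j,\mu)$. The inequality $\mathbb E[\Phi_h\mid\text{past}]\le\Phi_{h+1}$ used only $\omega(u,j)\ge1$, so it always holds. The initial value of $\Phi$ is at most $2sK\omega_uy_{g(u)}^{\tau_{r(u)}}$. The expected number of these entries is thus at most $2WJsK\Sigma_1$. ∎

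**Theorem 1 (All Responses in One Sweep).** For a capped circuit, put $L=\ln(8DB/\varepsilon)$. In $N\exp(O(L^3\log^4(L/\varepsilon)))$ operations, one can estimate $\min(1,y_o(v,1))$ within $\varepsilon$ for all inputs $v$ simultaneously, with probability at least $0.9$.

*Proof.* Scanning or spawning at $j$ involves only the objects at out-neighbors of $j$, the owners of those entries, and the corresponding chains. Every other particle has zero estimates and is never closed. Each object costs $O(DQ)$ operations per dose and per edge into its gate.

By Lemma 5, the expected work up to the first incorrect scan is at most $NJ^2(sK)^{O(Q)}$. Let $\Theta$ be $100$ times this bound, and stop after $\Theta$ operations. By Markov's inequality, the limit is reached before an incorrect scan with probability at most $0.01$. Our choice of $q$ makes the bound in Lemma 4 at most $0.01$ as well.

Suppose the sweep finishes with all scans correct. If the root is closed in the scan of $v$, then $y_o^{\tau_Q}(v,1)\ge2$, so $y_o(v,1)\ge1$. Otherwise the reported error is at most $\delta_Q+5D/K+\varepsilon/4\le\varepsilon$.

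Finally, $\ln J=O(L)$, $\ln(sK)=O(QL)$, and $Q=O(L\log^2(L/\varepsilon))$. Hence $\ln(\Theta/N)=O(Q^2L)$, as required. ∎

### D. Hardness with Hostile Edges or a Gate

In Orthogonal Vectors, we are given two sets $\mathcal A,\mathcal B$ of $n$ vectors in $\{0,1\}^d$, with $d=\lceil\log^2n\rceil$, and ask whether some $a\in\mathcal A$ and $b\in\mathcal B$ are orthogonal. The Orthogonal Vectors Hypothesis says that no randomized algorithm solves this in time $O(n^{2-\delta})$ for a fixed $\delta>0$. It follows from the randomized Strong Exponential Time Hypothesis [17].

**Theorem 2 (Quadratic Lower Bounds).** Assume this hypothesis, and let the candidates and vulnerability weights be part of the input. Even for $k=p=1$, no algorithm with running time $O((|V|+|E|)^{2-\delta})$ attains ratio $1/|V|$ in either setting:

(a) $F_i=\tanh$, subtractive hostile edges, and $T=3$;

(b) supportive edges only, the smoothed gate with any fixed $\kappa>0$ and $\theta\in(0,1)$, and $T=O(\log^3|V|)$.

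*Proof.* Both networks are layered, with candidates $\mathcal A$ in layer $0$ and all $\alpha_i=1/2$. A node in layer $t$ has state zero before time $t$, and state $F(\text{input})/2$ at time $t$. Only nodes in the last layer have nonzero vulnerability, with $w_i=b_i=1$. Thus $R_1$ is the sum of their states. We take $\lambda_i=0$ unless stated otherwise.

(a) Layer $1$ has a node for each coordinate $c$, fed with weight $1$ by the vectors with $a_c=1$. It also has a reference node fed with weight $1$ by all candidates. Layer $2$ has a node for each $b\in\mathcal B$, fed with weight $M$ by its support, and a second reference node fed with weight $M$ by the first.

Choose $M=O(\log n)$ so that the second reference has state $m\ge1/2-1/(8n)$. Node $b$ has state $0$ if it is orthogonal to the seed, and state in $[m,1/2]$ otherwise. The final node has $\lambda=1/2$, a supportive edge of weight $n$ from the second reference, and a hostile unit edge from every $b$. Its input $(nm-\sum_bx_b)/2$ is positive exactly when the seed has an orthogonal partner.

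(b) Put $\rho(y)=F(y)/y$. Since $(\ln\rho)'(0)=\kappa(1-\phi(-\kappa\theta))>0$, there are constants $y_*,c_*>0$ with $(\ln\rho)'\ge c_*$ on $[0,y_*]$.

Now feed coordinate $c$ with weight $1$ from the vectors with $a_c=0$. For each $b$, which we may assume nonzero, create a path. Its first node is fed by the support of $b$ with weights $2y_*/(|b|F(1))$, where $|b|$ is the size of the support. This input is $y_*$ if $b$ is orthogonal to the seed, and at most $(1-1/d)y_*$ otherwise.

Give the path edges weight $2y_*/F(y_*)$. Successive inputs follow $y\mapsto y\rho(y)/\rho(y_*)$. This map fixes $y_*$, and multiplies any input at most $(1-1/d)y_*$ by at most $e^{-c_*y_*/d}$. With paths of length $O(d\log n)$, a seed with a partner has $R_1\ge F(y_*)/2$, while every other seed has $R_1\le n^{-3}$. Rounding the weights up to $O(\log n)$ bits preserves this gap.

Both networks have size $n\log^{O(1)}n$. If an orthogonal pair exists, a $1/|V|$-approximation returns a vector in such a pair, which we verify in time $O(nd)$. ∎

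### E. Seed Selection

We return to general concave circuits and write $f(v\mid S)=f(S\cup\{v\})-f(S)$.

**Lemma 6 (Marginal Filter).** Let $S\subseteq C$ and $\varepsilon f(C)/N^2\le\vartheta\le f(C)$. Within the time bound of Theorem 1, one can compute a set $\mathrm{Filter}(S,\vartheta)$ that contains every $v$ with $f(v\mid S)\ge\vartheta$ and none with $f(v\mid S)<(1-\varepsilon)\vartheta$. The failure probability can be any fixed power of $\varepsilon/N$.

*Proof.* Discard gates with no path to the output, and make the circuit layered by inserting identity gates. Evaluate it on $S$, obtaining inputs $I_g$. The increments caused by $v\notin S$ obey the same recursion, with gate functions
$$G_g(y)=\varphi_g(I_g+y)-\varphi_g(I_g)$$
and a unit pulse at $v$. With $M=2^{3B}$, all these increments and their inputs are at most $M^D$.

Put $\eta=\varepsilon/(10D)$ and $y_0=\varepsilon\vartheta/(20DM^D)$. Let $\tilde G_g$ interpolate $G_g$ linearly at $0$ and at the points $y_i=y_0(1+\eta)^i$, up to the first point beyond $M^D$, and be constant afterward. On $[0,M^D]$, concavity gives
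$$\tilde G_g\le G_g\le(1+\eta)\tilde G_g+2^By_0.$$
By induction over the layers, the interpolated output $\tilde f(v)$ satisfies
$$\tilde f(v)\le f(v\mid S)\le(1+\eta)^D\tilde f(v)+2DM^Dy_0\le e^{\varepsilon/10}\tilde f(v)+\varepsilon\vartheta/10.$$

Each $\tilde G_g$ is a nonnegative combination of the functions $\min(1,y/y_i)$. Use one capped gate per term, absorbing its coefficient into the outgoing weights, and add an output whose input is $\tilde f(v)/\vartheta$. This capped circuit has depth $D+1$, size $Ne^{O(L)}$, and logarithmic range $e^{O(L)}$.

Apply Theorem 1 with accuracy $\varepsilon/4$, taking medians of $O(\log(N/\varepsilon))$ runs. Accept those $v\notin S$ whose estimate is at least $1-\varepsilon/2$. ∎

The outer loop is a variant of descending thresholds [18] with random batches, as in [7].

**Algorithm 2 (Seed Selection).** Start with $S=\emptyset$ and $\vartheta=f(C)$. Return $S$ as soon as $k$ draws have been made in total, or when $\vartheta<\varepsilon f(C)/N^2$.

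1. Set $X=\mathrm{Filter}(S,\vartheta)$.
2. If $X$ is empty, multiply $\vartheta$ by $1-\varepsilon$ and go to step 1. Otherwise set $i=0$.
3. Draw $1+\lfloor\varepsilon i\rfloor$ uniform elements of $X$, with replacement. Add them to $S$, and increase $i$ by their number.
4. Set $X'=X\cap\mathrm{Filter}(S,\vartheta)$. If $|X'|\ge(1-\varepsilon)|X|$, go to step 3. Otherwise set $X=X'$ and go to step 2.

**Theorem 3 (Main Theorem).** For every concave circuit, budget $1\le k\le|C|$, and $\varepsilon\in(0,1/2]$, a randomized algorithm finds $S$ with $|S|\le k$ and
$$f(S)\ge(1-1/e-\varepsilon)\max_{|A|\le k}f(A),$$
with probability at least $1-1/N$. It uses $N\exp(O(L^3\log^4(L/\varepsilon)))$ operations, where $L=\ln(8DB/\varepsilon)$.

*Proof.* The numbers of thresholds, pools per threshold, and batches per pool are each $O(\varepsilon^{-1}\log(N/\varepsilon))$. So Algorithm 2 makes $e^{O(L)}$ filter calls. For the analysis, replace any erroneous answer by a valid one. By Lemma 6, this changes the run with negligible probability.

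Let $\Gamma=\mathrm{OPT}-f(S)$. Every candidate is rejected before the threshold is lowered, so submodularity gives $\Gamma\le k\vartheta/(1-\varepsilon)$ throughout. If the algorithm stops because $\vartheta$ is small, then $\Gamma\le2\varepsilon\,\mathrm{OPT}$, since $\mathrm{OPT}\ge f(C)/N$.

Call a draw *good* if, just before it, at least a $1-\varepsilon$ fraction of $X$ has marginal gain at least $(1-\varepsilon)\vartheta$. Its conditional expected gain is at least $(1-\varepsilon)^3\Gamma/k$. Hence
$$\Gamma\cdot\big(1-(1-\varepsilon)^3/k\big)^{-\text{number of good draws}}$$
is a supermartingale.

When a batch begins after $i$ draws from a pool, its first draw is good. By submodularity, so were the preceding $i$. Thus each pool has at most $\varepsilon$ bad draws per good draw, and a run with $k$ draws has at least $k/(1+\varepsilon)$ good ones. It follows that
$$\mathbb E\Gamma\le\big(e^{-(1-\varepsilon)^3/(1+\varepsilon)}+2\varepsilon\big)\mathrm{OPT}.$$
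By Markov's inequality, a run attains ratio $1-1/e-O(\varepsilon)$ with probability $\Omega(\varepsilon)$. Take the best of $O(\varepsilon^{-1}\log N)$ runs and rescale $\varepsilon$. ∎

**Corollary 1 (Harm Minimization).** Under concave diffusion with Lipschitz responses, Theorem 3 applies to $R_p$, with $N=O(T(|V|+|E|))$ and $D=2T+2$. The weights and responses may change from round to round according to a known schedule.

*Proof.* Use one gate for each response and one linear gate for each state in each round. The output sums $w_i(b_i^p-(b_i-x_i(T))_+^p)$. Each term is concave and nondecreasing in $x_i(T)$, vanishes at zero, and is $pw_i$-Lipschitz. ∎

*Complexity.* Consider RASH without its gate, with nonnegative effective weights. Suppose the nonzero values among these weights, $\alpha_i$, $1-\alpha_i$, $w_i$, and $b_i$ lie between $|V|^{-O(1)}$ and $|V|^{O(1)}$. Every nonzero state is then at least $|V|^{-O(T)}$, so $B=O((T+p)\log|V|)$. For fixed $\varepsilon$ and $T,p\le\exp((\log|V|)^c)$ with $c<1/3$, the running time is
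$$(|V|+|E|)^{1+o(1)}.$$
This holds for every budget, with all nodes allowed as candidates.

**Corollary 2 (Smoothed Gate).** For nonnegative weights and the smoothed gate, put $\chi=\min_i\phi(-\kappa_i\theta_i)$. The seed set computed with the gate removed has ratio $(1-1/e-\varepsilon)\chi^T$ for the gated problem.

*Proof.* Let bars denote the dynamics without the gate. From $\chi\tanh\le F_i\le\tanh$ and concavity, induction gives $\chi^t\bar x(t)\le x(t)\le\bar x(t)$. Concavity of the terms of $R_p$ then gives $\chi^T\bar R_p\le R_p\le\bar R_p$. ∎

The constant $\gamma^+$ of [1] is at most $\min_iF_i'(0)=\chi$. Corollary 2 therefore retains at least a $1-1/e-\varepsilon$ fraction of the ratio $1-e^{-(\gamma^+)^T}$ stated there.

## V. Conclusion

For concave diffusion with nonnegative weights, the optimal approximation ratio does not require a separate simulation for each candidate. Backward sweeps suffice, at an overhead quasi-polynomial in the horizon, the inverse accuracy, and the logarithmic range. Under the Orthogonal Vectors Hypothesis, no such algorithm exists once hostile edges subtract or the smoothed gate is present.

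**Limitations.** The bounds are asymptotic and use unit-cost real operations. The constants are far too large for direct use, and we report no experiments. The algorithm is not shown to be almost linear for horizons polynomial in the network size.

**Future work.** It remains open whether the overhead can be made polynomial in the depth, or independent of it. Another question is whether a similar sweep exists for stochastic threshold models with concave activation functions.
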